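# A SHORT PROOF OF THE RECOVERY GUARANTEE FOR BACKTRACKING MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backtracking matching pursuit (BMP) looks for the support of a $K$-sparse signal by repeatedly adding $L$ indices to a candidate set and pruning it back to size $K$. Chen and Gu showed that, for noiseless measurements and a small enough restricted isometry constant $\delta_{2K+L}$, the undetected part of the signal shrinks by an explicit factor in every iteration. We give a short, self-contained proof of their theorem, for every $L$ and with their constants. One least squares inequality and one thresholding estimate handle both the adding step and the pruning step. The argument also improves the factor: in the same noiseless setting, exact recovery follows from $\delta_{2K+L}\le 0.529$ when $L\ge K$, and from $\delta_{2K+L}\le\frac15\sqrt{L/K}$ when $L<K$.

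***Index Terms*—** Sparse recovery, backtracking matching pursuit, subspace pursuit, hard thresholding, restricted isometry property.

## 1. INTRODUCTION

A basic task in compressive sampling is to recover a vector $\mathbf x\in\mathbb R^N$ with at most $K$ nonzero entries from the measurements

$$\mathbf y=\mathbf A\mathbf x, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ and $M<N$. Convex methods do this by minimizing the $l_1$ norm, and their success is guaranteed under the restricted isometry property (RIP) [1]. Greedy methods instead estimate the support of $\mathbf x$ from the correlations between the columns of $\mathbf A$ and a residual vector. Those that backtrack, such as subspace pursuit (SP) [2] and CoSaMP [3], can also remove indices chosen earlier.

### 1.1. Related Works

SP adds $K$ indices per iteration. Chen and Gu [4] allowed any number $L$ and called the resulting algorithm backtracking matching pursuit (BMP). Their main theorem gives an explicit contraction factor for the undetected part of the signal. Its proof takes a representation of the residual from Dai and Milenkovic [2] and derives two inequalities for subsets of the undetected support. For $L<K$ it splits that support into two pieces and recombines the estimates. The pruning step is left to an adaptation of [2]. We know of no other proof of this contraction for general $L$.

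For $L=K$, Song, Xia and Liu [5] obtained the condition $\delta_{3K}<0.4859$, also allowing noise. They build on Foucart's method [6], and use separate lemmas for identification and for least squares. Jain, Tewari and Dhillon [7, Theorem 8] treated general $L$ for signals whose nonzero entries are $\pm1$, and proved recovery when $\delta_{2K+L}\le0.35$. For those signals and $L<K$, their condition is less restrictive than ours, but their theorem does not give the contraction in [4].

This paper proves the theorem of [4] in full from the definition of the RIP. Two observations shorten the argument.

- Adding and pruning both threshold a perturbed piece of $\mathbf x$. The two perturbations are the two blocks of a single vector, so one application of the RIP bounds both.
- For $L<K$, it is easier to bound the energy that the new indices *capture* than the energy they miss. An average then replaces the two subset inequalities and the splitting.

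Several ingredients are known. The identity behind (8) and the case $r=1$ of (9) appear in Foucart's analysis of hard thresholding pursuit [6], and our pruning estimate is the noiseless case of the one in [5]. The bound on the second term of (8) also follows from the fact that projecting out columns preserves eigenvalue bounds [8]. Averaging to obtain a share $L/K$ of the energy is standard, and this share appears in [7]. Our contribution is to combine these ideas into one short argument for all $L$.

## 2. BACKTRACKING MATCHING PURSUIT

Let $T$ be the support of $\mathbf x$, so $|T|\le K$. For an index set $S$, write $\bar S$ for its complement and $\mathbf A_S$ for the corresponding columns of $\mathbf A$. The vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and is zero elsewhere. Vector norms are Euclidean and matrix norms are spectral. The notation $\mathrm{maxind}\{\mathbf v,n\}$ stands for a set of $n$ indices at which $\mathbf v$ is largest in magnitude, with ties broken arbitrarily.

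The restricted isometry constant $\delta_s$ is the least number such that $\|\mathbf A_S^{\mathrm T}\mathbf A_S-\mathbf I\|\le\delta_s$ whenever $|S|\le s$. We put $\delta=\delta_{2K+L}$ and assume $\delta<1$, as is implicit in [4]. For $|S|\le K+L$, the least squares estimate on $S$ and its residual correlation are then well defined:

$$\mathbf u^S=\underset{\mathrm{supp}(\mathbf u)\subseteq S}{\arg\min}\ \|\mathbf y-\mathbf A\mathbf u\|,\qquad \mathbf g^S=\mathbf A^{\mathrm T}(\mathbf y-\mathbf A\mathbf u^S). \tag{2}$$

By the normal equations, $\mathbf g^S$ vanishes on $S$. Table 1 states the algorithm of [4] in this notation.

**Table 1.** BMP with supplement size $L$

| Step | Operation |
|---|---|
| Start | $T^0=\mathrm{maxind}\{\mathbf A^{\mathrm T}\mathbf y,K\}$ |
| Add, for $l=1,2,\dots$ | $T_\Delta=\mathrm{maxind}\{\mathbf g^{T^{l-1}},L\}$ and $\tilde T^l=T^{l-1}\cup T_\Delta$ |
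| Prune | $T^l=\mathrm{maxind}\{\mathbf u^{\tilde T^l},K\}$, chosen inside $\tilde T^l$ |
| Stop | when $T^l=T^{l-1}$ or $l$ reaches a cap $Q$; return $\mathbf u^{T^l}$ |

## 3. PERFORMANCE GUARANTEES

The assertions about $C$ in the following theorem are Theorem 1 of [4]. The sharper factor $C_0$ is the one that our proof produces.

**Theorem 1.** *Let $\mathbf y=\mathbf A\mathbf x$ with $|T|\le K$, let $\rho=K/L$, and suppose $\delta=\delta_{2K+L}<1$. Every iteration of BMP satisfies*

$$\|\mathbf x_{T\setminus T^l}\|\le C_0\|\mathbf x_{T\setminus T^{l-1}}\|\le C\|\mathbf x_{T\setminus T^{l-1}}\|, \tag{3}$$

*where*

$$C_0=\sqrt{\frac{1+\delta^2}{1-\delta^2}\,\beta},\qquad 
\beta=\begin{cases}(1+\rho)\delta^2 & \rho\le1;\\[1mm] 1-\dfrac1\rho+\dfrac{4\delta}{\sqrt\rho} & \rho>1,\end{cases} \tag{4}$$

*and*

$$C=\begin{cases}\dfrac{(1+\sqrt\rho)\,\delta(1+\delta)}{(1-\delta)^3} & \rho\le1;\\[3mm] \dfrac{1+\delta}{1-\delta}\sqrt{1-\dfrac1\rho+\dfrac{8\delta}{(1-\delta)^4}} & \rho>1.\end{cases} \tag{5}$$

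*Moreover, $C<1$ if*

$$0<\delta\le\begin{cases}1/(\rho+4) & \rho\le1;\\ 1/(12\rho+4) & \rho>1,\end{cases} \tag{6}$$

*and $C_0<1$ under the weaker condition*

$$\delta\le\begin{cases}0.529 & \rho\le1;\\ 1/(5\sqrt\rho) & \rho>1.\end{cases} \tag{7}$$

*Whenever $C_0<1$ and the cap $Q$ is large enough, BMP recovers $\mathbf x$ in finitely many iterations.*

*Proof.* We establish two estimates, apply them first to adding and then to pruning, and finally check the constants.

Fix $l$ and delete all coordinates outside $T\cup\tilde T^l$, together with their columns. This changes neither $\mathbf y$ nor the two least squares problems of the iteration, and $T_\Delta$ and $T^l$ remain sets of largest entries. At most $2K+L$ columns are left, so we may assume $\|\mathbf A^{\mathrm T}\mathbf A-\mathbf I\|\le\delta$.

**Least squares.** For $S=T^{l-1}$ or $S=\tilde T^l$, definition (2) gives

$$(\mathbf A^{\mathrm T}\mathbf A-\mathbf I)(\mathbf x-\mathbf u^S)=(\mathbf u^S-\mathbf x_S)+(\mathbf g^S-\mathbf x_{\bar S}).$$

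The two terms on the right are supported on $S$ and on $\bar S$, respectively. The left side has squared norm at most $\delta^2\big(\|\mathbf u^S-\mathbf x_S\|^2+\|\mathbf x_{\bar S}\|^2\big)$. Hence

$$(1-\delta^2)\|\mathbf u^S-\mathbf x_S\|^2+\|\mathbf g^S-\mathbf x_{\bar S}\|^2\le\delta^2\|\mathbf x_{\bar S}\|^2. \tag{8}$$

**Thresholding.** Let $\mathbf z$ be supported in $T$ and let $\mathbf v=\mathbf z+\mathbf e$, with $\mathbf e$ arbitrary. Put $J=\mathrm{maxind}\{\mathbf v,n\}$ and $r=K/n$. We claim that

$$\|\mathbf z_{\bar J}\|^2\le\begin{cases}(1+r)\|\mathbf e\|^2 & r\le1;\\[1mm] \left(1-\dfrac1r\right)\|\mathbf z\|^2+\dfrac{4}{\sqrt r}\|\mathbf z\|\|\mathbf e\| & r>1.\end{cases} \tag{9}$$

If $r\le1$, then $|T\setminus J|\le rn-|T\cap J|\le r|J\setminus T|$. No entry of $\mathbf v$ outside $J$ exceeds an entry in $J$ in magnitude, so $\|\mathbf v_{T\setminus J}\|\le\sqrt r\,\|\mathbf v_{J\setminus T}\|=\sqrt r\,\|\mathbf e_{J\setminus T}\|$. The triangle and Cauchy–Schwarz inequalities give

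$$\|\mathbf z_{\bar J}\|\le\sqrt r\,\|\mathbf e_{J\setminus T}\|+\|\mathbf e_{T\setminus J}\|\le\sqrt{1+r}\,\|\mathbf e\|.$$

If $r>1$, the $n$ largest entries of $\mathbf v$ carry at least $n/K$ times the energy of any $K$ or fewer entries. Thus $\|\mathbf v_J\|\ge\|\mathbf v_T\|/\sqrt r$. With $t=\|\mathbf z\|/\sqrt r$, the triangle inequality gives $\|\mathbf z_J\|\ge t-2\|\mathbf e\|$, and so

$$\|\mathbf z_J\|^2\ge 2t\|\mathbf z_J\|-t^2\ge t^2-4t\|\mathbf e\|.$$

Subtracting from $\|\mathbf z\|^2$ completes the proof of (9).

**Adding.** Take $S=T^{l-1}$, $\mathbf z=\mathbf x_{\bar S}$, $\mathbf v=\mathbf g^S$ and $J=T_\Delta$, so that $r=\rho$. By (8), $\|\mathbf e\|\le\delta\|\mathbf z\|$. Therefore (9) gives

$$\|\mathbf x_{T\setminus\tilde T^l}\|^2\le\beta\,\|\mathbf x_{T\setminus T^{l-1}}\|^2. \tag{10}$$

**Pruning.** Take $S=\tilde T^l$, $\mathbf z=\mathbf x_S$, $\mathbf v=\mathbf u^S$ and $J=T^l$, so that $r=1$. By (8), $\|\mathbf e\|^2\le\frac{\delta^2}{1-\delta^2}\|\mathbf x_{\bar S}\|^2$. Therefore (9) gives

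$$\|\mathbf x_{T\setminus T^l}\|^2=\|\mathbf x_{\bar S}\|^2+\|\mathbf z_{\bar J}\|^2\le\|\mathbf x_{\bar S}\|^2+2\|\mathbf e\|^2\le\frac{1+\delta^2}{1-\delta^2}\,\|\mathbf x_{T\setminus\tilde T^l}\|^2. \tag{11}$$

Together, (10) and (11) prove the first inequality in (3). The second follows by comparing (4) and (5) term by term, since

$$\frac{1+\delta^2}{1-\delta^2}\le\Big(\frac{1+\delta}{1-\delta}\Big)^2,\qquad \sqrt{1+\rho}\le\frac{1+\sqrt\rho}{(1-\delta)^2},\qquad \frac{4}{\sqrt\rho}\le\frac{8}{(1-\delta)^4}\ \ \text{for }\rho>1.$$

**Constants.** Assume (6). For $\rho\le1$, the factor $C$ increases with $\delta$, and $\sqrt\rho\le\frac13+\frac34\rho$ by the arithmetic–geometric mean inequality. Hence

$$C\le\frac{(\frac43+\frac34\rho)(\rho+4)(\rho+5)}{(\rho+3)^3}=\frac{\frac34\rho^3+\frac{97}{12}\rho^2+27\rho+\frac{80}3}{\rho^3+9\rho^2+27\rho+27}<1.$$

For $\rho>1$, condition (6) gives $1/\rho\ge12\delta/(1-4\delta)$. Since $(1-\delta)^4\ge1-4\delta>0$, the radicand in (5) is at most

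$$1-\frac{4\delta}{1-4\delta}<1-\frac{4\delta}{(1+\delta)^2}=\Big(\frac{1-\delta}{1+\delta}\Big)^2,$$

and again $C<1$.

Now assume (7). For $\rho\le1$ we have $C_0^2\le2\delta^2(1+\delta^2)/(1-\delta^2)$, which is less than $1$ because $2\delta^4+3\delta^2<1$. For $\rho>1$ we have $\beta\le1-\frac1{5\rho}<1-2\delta^2\le\frac{1-\delta^2}{1+\delta^2}$, so $C_0<1$.

**Recovery.** Let $C_0<1$. The norm $\|\mathbf x_{T\setminus T^l}\|\le C_0^{\,l}\|\mathbf x\|$ eventually falls below the magnitude of every nonzero entry of $\mathbf x$. Then $T\subseteq T^l$ and $\mathbf u^{T^l}=\mathbf x$. The test $T^l=T^{l-1}$ cannot stop the algorithm too early, because by (3) it forces $\mathbf x_{T\setminus T^l}=\mathbf 0$. $\square$

The proof does not require $T_\Delta$ to be disjoint from $T^{l-1}$, or $\rho$ to be an integer. For small $L$, condition (7) allows $\delta$ of order $\sqrt{L/K}$, whereas (6) requires order $L/K$.

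For $L=K$, where BMP is SP, $C_0$ equals $\sqrt{1-\delta^2}$ times the factor in [5]. This raises the noiseless bound on $\delta_{3K}$ from $0.4859$ to $0.529$. The gain comes from keeping both blocks in (8), which bounds the error in $\mathbf g^S$ directly by the undetected energy.

## 4. COMPUTATIONAL COMPLEXITY

For $\mathbf x\ne\mathbf 0$, let $\eta_{\min}=\min_{i\in T}|x_i|/\|\mathbf x\|$. The last step of the proof also shows how large the cap $Q$ needs to be.

**Corollary 2.** *Under the assumptions of Theorem 1, if $\mathbf x\neq\mathbf 0$ and $0<C_0<1$, the number of iterations needed for exact recovery satisfies*

$$n_{\mathrm{it}}\le\frac{\log\eta_{\min}}{\log C_0}+1. \tag{12}$$

*Proof.* If $l>\log\eta_{\min}/\log C_0$, then $\|\mathbf x_{T\setminus T^l}\|\le C_0^{\,l}\|\mathbf x\|<\min_{i\in T}|x_i|$, so $T\subseteq T^l$. $\square$

This is the first of the two iteration bounds in [4, Theorem 2], with $C_0$ in place of $C$. The second bound there, which is linear in $K$, is a separate result that we do not treat.

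## 5. CONCLUSION

The main theorem of Chen and Gu follows from the least squares inequality (8) and the thresholding estimate (9), each used once for adding and once for pruning. The argument covers every supplement size and relies on no earlier analysis of SP. For exactly sparse signals and noiseless measurements, it also gives a sharper contraction factor and a weaker RIP condition than those in [4].

## 6. REFERENCES

[1] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Information Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[2] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Information Theory*, vol. 55, no. 5, pp. 2230–2249, 2009.

[3] D. Needell and J. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, pp. 301–321, 2009.

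[4] L. Chen and Y. Gu, "Backtracking matching pursuit with supplement set of arbitrary size," in *Proc. IEEE ICASSP*, 2013.

[5] C.-B. Song, S.-T. Xia, and X.-J. Liu, "Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants," arXiv:1309.6073, 2013.

[6] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM Journal on Numerical Analysis*, vol. 49, no. 6, pp. 2543–2563, 2011.

[7] P. Jain, A. Tewari, and I. S. Dhillon, "Orthogonal matching pursuit with replacement," arXiv:1106.2774, 2011.

[8] T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Information Theory*, vol. 57, no. 7, pp. 4680–4688, 2011.
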